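# On the Optimal Load of D2D Coded Caching with Uncoded Placement and One-shot Delivery: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yapar, Wan, Schaefer, and Caire stated formulas for the minimum average and worst-case loads of device-to-device (D2D) coded caching with uncoded placement and one-shot delivery. We show that both statements are false in general. With two files and five users, an explicit one-shot scheme sends 24 bits where their converse requires 25. We then give a short, self-contained proof that both formulas hold for all parameters under one additional assumption: the sender of each bit is chosen before the requests are known. Without this assumption, we determine exactly when the average-load formula is correct. For $N$ files, $K$ users with uniform demands, and total cache size $t$ times the library, it is correct if and only if $N=1$, or $t=1$, or $t\ge K-1$, or both $K\le4$ and $t\le2$.

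## I. Introduction

Content that is available before it is requested can be stored on user devices while the network is idle. In the coded caching model of Maddah-Ali and Niesen (MAN) [2], this *placement phase* is followed by a *delivery phase*, in which one coded transmission serves several users. For a single server and uncoded placement, Wan, Tuninetti, and Piantanida [3] found the optimal worst-case load when there are at least as many files as users. Yu, Maddah-Ali, and Avestimehr [4] found the optimal average and worst-case loads in general.

In the D2D model of Ji, Caire, and Molisch [5], the users carry out the delivery themselves. Yapar, Wan, Schaefer, and Caire [1] combined the schemes of [4] and [5]. Their main result [1, Theorem 2 and Corollary 2] states that the combined scheme is optimal under uncoded placement and *one-shot* delivery, where each missing bit is decoded from the transmission of a single user.

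This paper set out to simplify the proof of that result. **The result is false as stated, so no proof of it at full strength exists.** Its converse needs the contribution of a bit to the lower bound to be the same whichever user sends it. This fails when requests are repeated, and choosing the senders according to the requests can then reduce the load.

Ibrahim, Zewail, and Yener [6] developed a related sender-by-sender lower bound for distinct requests, where this difficulty does not arise. Wang, Liu, and Kang [7] improved on the worst-case load of [1] using coded placement, which is outside the model. Zhang, Caire, and Ji [8] let only some members of a multicast group transmit, in order to reduce subpacketization at the same load. We use that device to reduce the load. We know of no earlier counterexample within the model of [1].

### A. Our Contributions

Placement is uncoded and delivery is one-shot throughout.

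1. We give a counterexample to the average-load and worst-case statements of [1], and we locate the error in their proof.
2. We prove both formulas for all parameters when the senders are chosen before the requests are known. Decodability follows from one polynomial identity. The converse consists of successive decoding, one probability computation, and Jensen's inequality. It needs neither the demand types nor the coefficient counting of [1], and it invokes no earlier caching or index coding result.
3. In the original model, we prove the average-load formula for every parameter choice at which it is true, and disprove it for every other one.

Section II describes the model, and Section III states the results. Section IV proves achievability of the formulas, and Section V gives the schemes that beat them. The converse proofs are in the appendices.

## II. Problem Setting and Related Background

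### A. Notation

We write $[n]=\{1,\dots,n\}$ and use $\oplus$ for bit-wise XOR. We set $\binom xy=0$ for $0\le x<y$. Results of [1] are numbered as in its arXiv version.

### B. D2D Caching Problem Setting

The library has $N$ files $W_1,\dots,W_N$, each of $F$ bits. All bits are independent and uniform. Each of $K\ge2$ users caches at most $MF$ library bits, and every bit is cached somewhere. Put $t=KM/N$, so that $1\le t\le K$. Let $\mathcal V_b$ be the set of users caching bit $b$, and let $s_b=|\mathcal V_b|$. Then

$$
s_b\ge1,\qquad \frac1{NF}\sum_b s_b\le t. \tag{1}
$$

After the request vector $\boldsymbol d\in[N]^K$ is announced, each user $i$ broadcasts a codeword $X_i$ of $R_i(\boldsymbol d)F$ bits computed from its cache. The load is $R(\boldsymbol d)=\sum_iR_i(\boldsymbol d)$. User $k$ *needs* the bits of $W_{d_k}$ that it does not cache.

**Definition 1 (One-shot delivery [1]).** Delivery is *one-shot* if, for each $\boldsymbol d$, each user $k$, and each bit $b$ needed by $k$, there is a sender $i=\sigma_{\boldsymbol d}(k,b)$ such that $X_i$ and the cache of $k$ determine $b$.

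Necessarily $\sigma_{\boldsymbol d}(k,b)\in\mathcal V_b$. Otherwise, flipping $b$ would change neither that codeword nor that cache.

**Definition 2 (Preassigned senders).** A one-shot scheme has *preassigned senders* if $\sigma_{\boldsymbol d}(k,b)$ can be chosen to depend only on $k$ and $b$.

Let $R^*_{\rm ave,o}$ be the infimum of $\mathbb E[R(\boldsymbol d)]$, for uniform $\boldsymbol d$, over all file sizes, uncoded placements, and one-shot deliveries. Let $R^*_{\rm worst,o}$ be the corresponding infimum of $\max_{\boldsymbol d}R(\boldsymbol d)$. Define $R^*_{\rm ave,p}$ and $R^*_{\rm worst,p}$ likewise for preassigned senders.

Definition 2 is not an assumption of [1]. There the delivery is optimized separately for each $\boldsymbol d$, and [1, Remark 6] explicitly places the division of sub-files among senders after the requests are revealed.

### C. Main Background Results

Let $r_i(\boldsymbol d)$ be the number of distinct files requested by the users other than $i$. For $s\in[K]$, put

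$$
\rho_s(\boldsymbol d)=\frac{\binom{K-1}{s}-\frac1K\sum_{i=1}^K\binom{K-1-r_i(\boldsymbol d)}{s}}{\binom{K-1}{s-1}}. \tag{2}
$$

Pascal's rule gives $\binom{K-1}s-\binom{K-1-r}s=\sum_{j=1}^r\binom{K-1-j}{s-1}$. Moreover, $\binom{K-1-j}{s-1}/\binom{K-1}{s-1}=\binom{K-s}j/\binom{K-1}j$, since both sides are the probability that random subsets of sizes $j$ and $s-1$ of a $(K-1)$-set are disjoint. Hence

$$
\rho_s(\boldsymbol d)=\frac1K\sum_{i=1}^K\ \sum_{j=1}^{r_i(\boldsymbol d)}\frac{\binom{K-s}{j}}{\binom{K-1}{j}}. \tag{3}
$$

Each sequence $s\mapsto\binom{K-s}j$ is nonincreasing and convex, because its decrements $\binom{K-s-1}{j-1}$ are nonnegative and nonincreasing. The same therefore holds for $\rho_s(\boldsymbol d)$. Its lower convex envelope is its linear interpolation, which we denote by $\rho_t(\boldsymbol d)$ for real $t$.

One request vector $\boldsymbol d^*$ maximizes $\rho_t$ for all $t$ simultaneously (Appendix C). The statements of [1, Theorem 2 and Corollary 2] are thus

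$$
R^*_{\rm ave,o}\overset{?}{=}\mathbb E[\rho_t(\boldsymbol d)],\qquad R^*_{\rm worst,o}\overset{?}{=}\rho_t(\boldsymbol d^*). \tag{4}
$$

## III. Main Results

In this section, expectations are over uniform $\boldsymbol d\in[N]^K$.

**Theorem 1 (Counterexample).** For $N=2$, $K=5$, and $M=4/5$, both equalities in (4) fail:

$$
R^*_{\rm ave,o}\le\frac{37}{32}<\frac{19}{16}=\mathbb E[\rho_2(\boldsymbol d)],\qquad
R^*_{\rm worst,o}\le\frac65<\frac54=\rho_2(\boldsymbol d^*).
$$

**Theorem 2 (Optimal loads with preassigned senders).** For all $N\ge1$, $K\ge2$, and real $t\in[1,K]$,

$$
R^*_{\rm ave,p}=\mathbb E[\rho_t(\boldsymbol d)],\qquad R^*_{\rm worst,p}=\rho_t(\boldsymbol d^*).
$$

**Theorem 3 (Exact range of the average-load formula).** The equality $R^*_{\rm ave,o}=\mathbb E[\rho_t(\boldsymbol d)]$ holds in each of the following cases:

- (a) $N=1$;
- (b) $t\ge K-1$;
- (c) $t=1$;
- (d) $K\le4$ and $t\le2$.

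In every other case, $R^*_{\rm ave,o}<\mathbb E[\rho_t(\boldsymbol d)]$.

**Corollary 1 (Worst-case load).** The equality $R^*_{\rm worst,o}=\rho_t(\boldsymbol d^*)$ holds in cases (a)–(d), and whenever $K\le N$.

Theorem 2 is proved in Section IV and Appendix A. Theorem 1 and the strict inequality in Theorem 3 are proved in Section V. The remaining lower bounds are proved in Appendix B.

**Remark 1.** The case $K\le N$ of Corollary 1 is known [1], [6]. The order-optimality and user-inactivity results of [1] concern the achievable load, so Theorem 1 does not affect them.

## IV. An Achievable D2D Coded Caching Scheme

We show that the scheme of [1] attains $\rho_t(\boldsymbol d)$ for every $\boldsymbol d$, with preassigned senders. The identity behind the next lemma is due to [4, Lemma 1]. We prove it with a generating polynomial.

**Lemma 1 (Decodability).** Let $\mathcal K$ be a set of users, and let $\mathcal U\subseteq\mathcal K$ contain exactly one requester of each file requested in $\mathcal K$. Let $q\ge1$, and let $Z_{n,\mathcal B}$ be blocks of equal length, indexed by files $n$ and $(q-1)$-subsets $\mathcal B\subseteq\mathcal K$. For each $q$-subset $\mathcal A\subseteq\mathcal K$, put

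$$
Y_{\mathcal A}=\bigoplus_{k\in\mathcal A}Z_{d_k,\mathcal A\setminus\{k\}}.
$$

Every $Y_{\mathcal A}$ with $\mathcal A\cap\mathcal U=\emptyset$ is an XOR of blocks $Y_{\mathcal A'}$, where each $\mathcal A'$ meets $\mathcal U$ and contains as many requesters of each file as $\mathcal A$ does.

*Proof.* Treat each bit position separately. Work with polynomials over $\mathbb F_2$ in commuting variables $x_k$, $k\in\mathcal K$, subject to $x_k^2=0$. Write $x^{\mathcal A}=\prod_{k\in\mathcal A}x_k$. For each requested file $n$, let $v_n=\sum_{k:d_k=n}x_k$. Then $v_n^2=0$, and

$$
Y:=\sum_{\mathcal A}Y_{\mathcal A}x^{\mathcal A}=\sum_nv_n\sum_{\mathcal B}Z_{n,\mathcal B}x^{\mathcal B},
\qquad\text{so}\qquad Y\prod_nv_n=0.
$$

The coefficient of $x^{\mathcal A\cup\mathcal U}$ in the last product is $\bigoplus_{\mathcal U'}Y_{(\mathcal A\cup\mathcal U)\setminus\mathcal U'}$. Here $\mathcal U'\subseteq\mathcal A\cup\mathcal U$ ranges over the sets with exactly one requester of each requested file. The term $\mathcal U'=\mathcal U$ is $Y_{\mathcal A}$. Every other $\mathcal U'$ omits a member of $\mathcal U$, so its term has the stated form. ∎

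Suppose first that $t$ is an integer.

*1) Placement phase.* Following [2], cut each file $W_n$ into equal sub-files $W_{n,\mathcal V}$, one for each $t$-subset $\mathcal V\subseteq[K]$. Store $W_{n,\mathcal V}$ at the users in $\mathcal V$. This uses $NFt/K=MF$ bits of each cache. Following [5], cut each sub-file into $t$ equal pieces $W_{n,\mathcal V,i}$, $i\in\mathcal V$. The sender of $W_{n,\mathcal V,i}$ will always be $i$.

*2) Delivery phase.* Call a set $\mathcal S$ of $t+1$ users a *group*. To *serve* $\mathcal S$ is to give every $k\in\mathcal S$ the sub-file $W_{d_k,\mathcal S\setminus\{k\}}$. Serving all groups completes the delivery. For $i\in\mathcal S$, user $i$ can compute

$$
Y^i_{\mathcal S}=\bigoplus_{k\in\mathcal S\setminus\{i\}}W_{d_k,\mathcal S\setminus\{k\},i}. \tag{5}
$$

Each $k\in\mathcal S\setminus\{i\}$ caches every term except its own. Thus the $t+1$ blocks (5) serve $\mathcal S$.

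User $i$ picks a set $\mathcal U^i$ of $r_i(\boldsymbol d)$ other users with distinct requests. It sends $Y^i_{\mathcal S}$ only when $\mathcal S$ meets $\mathcal U^i$. Apply Lemma 1 with $\mathcal K=[K]\setminus\{i\}$, $q=t$, and $Z_{n,\mathcal B}=W_{n,\mathcal B\cup\{i\},i}$. It shows that $X_i$ alone determines the blocks that $i$ omits. The scheme is therefore one-shot, with preassigned senders.

User $i$ sends $\binom{K-1}t-\binom{K-1-r_i(\boldsymbol d)}t$ blocks, each of $F/\big(t\binom Kt\big)=F/\big(K\binom{K-1}{t-1}\big)$ bits. The load is $\rho_t(\boldsymbol d)$.

For non-integer $t$, use memory sharing: split each file in a fixed proportion and run a separate scheme on each part. This averages the memories and the loads, and it preserves Definitions 1 and 2. Irrational proportions are reached in the limit, from the side of smaller memory.

## V. Smaller Loads with Demand-dependent Senders

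### A. Example: Proof of Theorem 1

Take $K=5$ and two files $A=W_1$ and $B=W_2$ of $F=20$ bits. Use the placement above with $t=2$. For each pair $\{i,j\}$, users $i$ and $j$ cache the two-bit sub-files $A_{ij}=(A^i_{ij},A^j_{ij})$ and $B_{ij}=(B^i_{ij},B^j_{ij})$.

Let users 1, 2, 3 request $A$, and let users 4, 5 request $B$. Every $r_i$ equals 2, so $\rho_2(\boldsymbol d)F=25$. The following delivery uses 24 bits.

| Sender | Transmissions | Intended receivers | Bits |
|---|---|---|---|
| 1 | $A^1_{12}\oplus A^1_{13}$ | 2, 3 | 1 |
| 1 | $A^1_{14}\oplus B^1_{12},\quad A^1_{14}\oplus B^1_{13},\quad A^1_{15}\oplus B^1_{12}$ | 2, 3, 4, 5 | 3 |
| 1 | $B_{14}\oplus B_{15}$ | 4, 5 | 2 |
| 2 | $A^2_{12}\oplus A^2_{23}$ | 1, 3 | 1 |
| 2 | $A^2_{24}\oplus B^2_{12},\quad A^2_{24}\oplus B^2_{23},\quad A^2_{25}\oplus B^2_{12}$ | 1, 3, 4, 5 | 3 |
| 2 | $B_{24}\oplus B_{25}$ | 4, 5 | 2 |
| 3 | $A^3_{13}\oplus A^3_{23}$ | 1, 2 | 1 |
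| 3 | $A^3_{34}\oplus B^3_{13},\quad A^3_{34}\oplus B^3_{23},\quad A^3_{35}\oplus B^3_{13}$ | 1, 2, 4, 5 | 3 |
| 3 | $B_{34}\oplus B_{35}$ | 4, 5 | 2 |
| 4 | $A^4_{14}\oplus A^4_{24},\quad A^4_{14}\oplus A^4_{34}$ | 1, 2, 3 | 2 |
| 5 | $A^5_{15}\oplus A^5_{25},\quad A^5_{15}\oplus A^5_{35}$ | 1, 2, 3 | 2 |
| 5 | $A_{45}$, uncoded | 1, 2, 3 | 2 |

In each coded row, any one symbol determines all the others through the XORs, and each intended receiver caches one symbol. Every needed bit appears in a row intended for the user who needs it. The delivery is therefore complete and one-shot, with load $6/5$.

After relabeling, this handles the 20 request vectors that split the users $3+2$. For the others, use Section IV. The 10 vectors with split $4+1$ have load $23/20$, and the 2 constant vectors have load $3/4$. The worst-case load is $6/5$, and the average load is

$$
\frac1{32}\Big(20\cdot\frac65+10\cdot\frac{23}{20}+2\cdot\frac34\Big)=\frac{37}{32}.
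$$

Replacing $6/5$ by $5/4$ gives $\mathbb E[\rho_2(\boldsymbol d)]=19/16$. ∎

**Remark 2.** The saving occurs in the three groups $\{i,4,5\}$. Section IV serves them with nine bits. Here users 4 and 5 are served with six bits, and the two uncoded bits of $A_{45}$ serve users 1, 2, and 3 at once.

### B. Strict Inequality for $K\ge5$

Outside cases (a)–(d), we have $N\ge2$ and either $K\ge5$ with $1<t<K-1$, or $K=4$ with $2<t<3$. At a given $t$, it suffices to beat $\rho_t(\boldsymbol d)$ for one request vector while keeping the placement of Section IV. That vector has positive probability, and the deliveries for all other vectors can stay unchanged.

Let $K\ge5$ and $L=K-2$. It is enough to treat integers $2\le t\le L$. Indeed, memory sharing between adjacent integers reaches every real $t\in(1,K-1)$ with positive weight on one of these.

Let the users in $\mathcal P=[L]$ request $A=W_1$, and let the other two users $y,z$ request $B=W_2$. We measure lengths in sub-files.

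Consider the groups $\mathcal S=\mathcal T\cup\{y,z\}$, where $\mathcal T\subseteq\mathcal P$ and $|\mathcal T|=t-1$. Each meets every $\mathcal U^i$, because $\mathcal U^i$ contains $y$ or $z$. Section IV therefore spends $(1+\frac1t)\binom L{t-1}$ on these groups.

Cut the sub-files they require into $t-1$ equal parts instead of $t$, and label the parts as follows.

- The parts of $B_{\mathcal T\cup\{y\}}$ and of $B_{\mathcal T\cup\{z\}}$ are labeled by the members of $\mathcal T$.
- The parts of $A_{\mathcal T'\cup\{y,z\}}$, where $\mathcal T'\subseteq\mathcal P$ and $|\mathcal T'|=t-2$, are labeled by the members of $\mathcal T'$ and by a star. Denote the starred part by $A^*_{\mathcal T'}$.

For each such group, every $i\in\mathcal T$ sends the XOR, over $k\in\mathcal S\setminus\{i\}$, of part $i$ of $W_{d_k,\mathcal S\setminus\{k\}}$. This first step costs $\binom L{t-1}$. It serves these groups except for the starred parts.

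*Case $t<L$.* User $y$ caches all starred parts. It sends $\bigoplus_{k\in\mathcal T}A^*_{\mathcal T\setminus\{k\}}$ for those $(t-1)$-subsets $\mathcal T\subseteq\mathcal P$ that contain user 1. By Lemma 1, with $\mathcal K=\mathcal P$ and $\mathcal U=\{1\}$, these blocks determine the corresponding blocks for all $\mathcal T$. Each user in $\mathcal P$ thus obtains its missing starred parts.

This costs $\frac1{t-1}\binom{L-1}{t-2}=\frac1L\binom L{t-1}$. The total for the groups containing both $y$ and $z$ is

$$
\Big(1+\frac1L\Big)\binom L{t-1}<\Big(1+\frac1t\Big)\binom L{t-1}.
$$

The remaining groups keep their transmissions from Section IV. Their omitted blocks can still be recovered, because the recovery in Lemma 1 uses only groups with the same number of requesters of $B$.

*Case $t=L$.* Here every $r_i$ equals 2, so Section IV omits no block. Its total cost is $K(K-1)/L=L+3+2/L$.

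Our first step costs $L$. The only other groups are $\mathcal P\cup\{y\}$ and $\mathcal P\cup\{z\}$. User $y$ sends $\bigoplus_{k\in\mathcal P}A_{(\mathcal P\setminus\{k\})\cup\{y\}}$, and $z$ sends the analogous block, at a total cost of 2. It remains to deliver the starred parts within $\mathcal P$, and the sub-file $B_{\mathcal P}$ to $y$ and $z$.

The starred parts form a one-file instance of Section IV on the $L$ users of $\mathcal P$, with parameter $L-2\ge1$. In that instance, each user sends $L-2$ blocks of length $1/((L-1)(L-2))$. Their total length is $L/(L-1)>1$.

XOR the bits of $B_{\mathcal P}$ onto distinct bits of these transmissions. The users in $\mathcal P$ cache $B_{\mathcal P}$, so they can add it and remove it. Users $y$ and $z$ cache all starred parts, so they can read off $B_{\mathcal P}$. Since $L\ge3$, the total cost is

$$
L+2+\frac L{L-1}=L+3+\frac1{L-1}<L+3+\frac2L.
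$$

In both cases, each needed bit is decoded from one sender's codeword and the receiver's cache.

### C. Strict Inequality for $K=4$

By memory sharing with $t=2$ or $t=3$, it is enough to treat $t=9/4$. In the placement of Section IV, each file then has six sub-files of length $F/8$, indexed by pairs. It also has four sub-files of length $F/16$, indexed by triples.

Let users 1, 2 request $A$, and let users 3, 4 request $B$. Then $\rho_{9/4}(\boldsymbol d)=\frac34\cdot1+\frac14\cdot\frac13=\frac56$. Denote the halves of a sub-file by one and two primes, and send

$$
\begin{aligned}
X_1&=(B_{13}\oplus B_{14},\ \ B'_{12}\oplus A_{134}), &\quad X_2&=(B_{23}\oplus B_{24},\ \ B''_{12}\oplus A_{234}),\\
X_3&=(A_{13}\oplus A_{23},\ \ A'_{34}\oplus B_{123}), &\quad X_4&=(A_{14}\oplus A_{24},\ \ A''_{34}\oplus B_{124}).
\end{aligned}
$$

User 1 obtains $A_{234}$ from $X_2$, obtains $A_{23}$ and $A'_{34}$ from $X_3$, and obtains $A_{24}$ and $A''_{34}$ from $X_4$. The other users decode symmetrically. The load is $4(\frac18+\frac1{16})=\frac34<\frac56$. This completes the proof of the strict inequality in Theorem 3. ∎

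## VI. Conclusions

Under uncoded placement, the scheme of [1] is optimal among one-shot schemes with preassigned senders. Among all one-shot schemes, its average load under uniform demands is optimal exactly in the four cases of Theorem 3. We have not determined the optimal average load outside those cases. Nor have we determined the full range of validity of the worst-case formula when $K>N$.

## Appendix A: Converse Bound with Preassigned Senders

We combine the sender-by-sender decomposition of [1], [6] with the averaging method of [3], [4]. Lemma 2 is the acyclic index coding bound [9] in the form used in [1], and its proof is the successive decoding argument of [4].

### A. Converse Bound for One Request Vector

Fix a one-shot scheme, a request vector $\boldsymbol d$, and a sender $i$. A *list* is a sequence $(u_1,\dots,u_r)$ of $r=r_i(\boldsymbol d)$ users other than $i$ with distinct requests. For $k\notin\mathcal V$, the list *exposes* $(k,\mathcal V)$ if $k$ is on it and no member of $\mathcal V$ precedes $k$ on it.

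**Lemma 2.** For every list, $R_i(\boldsymbol d)F$ is at least the number of pairs $(k,b)$ such that $k$ needs $b$, $\sigma_{\boldsymbol d}(k,b)=i$, and the list exposes $(k,\mathcal V_b)$.

*Proof.* Let $\mathcal E_j$ be the set of bits counted with $k=u_j$. These sets lie in different files, so they are disjoint. Suppose we are given $X_i$ and all library bits outside their union.

User $u_j$ caches no bit of $\mathcal E_j,\dots,\mathcal E_r$. Once $\mathcal E_1,\dots,\mathcal E_{j-1}$ are known, we therefore know its whole cache and can decode $\mathcal E_j$. By induction, we recover $\sum_j|\mathcal E_j|$ uniform bits that are independent of the given library bits. Hence $X_i$ has at least this length. ∎

Now choose the lists at random. The *default rule*, taken from [1], shuffles the users other than $i$ uniformly and keeps the first requester of each file. Let $p_i(k,\mathcal V\mid\boldsymbol d)$ be the probability that the list of sender $i$ exposes $(k,\mathcal V)$. Averaging Lemma 2 and summing over $i$ gives

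$$
R(\boldsymbol d)F\ \ge\ \sum_k\ \sum_{b\text{ needed by }k}p_{\sigma_{\boldsymbol d}(k,b)}(k,\mathcal V_b\mid\boldsymbol d). \tag{6}
$$

### B. Converse Bounds for the Average and Worst-case Loads

Call a distribution of $\boldsymbol d$ *symmetric* if it is invariant under relabeling users and files. Call a rule for choosing lists *symmetric* if it commutes with these relabelings, as the default rule does. Fix a symmetric distribution and a symmetric rule, and put $g(s)=\mathbb E[\rho_s(\boldsymbol d)]$. This function is convex and nonincreasing on $[1,K]$, with $g(K)=0$.

**Lemma 3.** If $|\mathcal V|=s$, $i\in\mathcal V$, and $k\notin\mathcal V$, then for every file $n$,

$$
\mathbb E\big[\mathbb 1\{d_k=n\}\,p_i(k,\mathcal V\mid\boldsymbol d)\big]=\frac{g(s)}{N(K-s)}.
$$

*Proof.* Condition on $r_i(\boldsymbol d)\ge j$. By symmetry, $(u_1,\dots,u_j)$ is a uniform sequence of $j$ distinct users other than $i$. The request $d_{u_j}$ is uniform on $[N]$ and independent of this sequence.

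The sequence avoids $\mathcal V$ with probability $\binom{K-s}j/\binom{K-1}j$. Given that it does, $u_j=k$ with probability $1/(K-s)$. Summing over the position $j$ of $k$, the expectation equals

$$
\frac1{N(K-s)}\sum_{j=1}^{K-1}\mathbb P\{r_i(\boldsymbol d)\ge j\}\,\frac{\binom{K-s}j}{\binom{K-1}j}.
$$

The law of $r_i(\boldsymbol d)$ does not depend on $i$, so the sum is $g(s)$ by (3). ∎

Taking expectations in (6) gives

$$
\mathbb E[R(\boldsymbol d)]\ge\frac1{NF}\sum_bc_b,\qquad
c_b:=N\sum_{k\notin\mathcal V_b}\mathbb E\big[\mathbb 1\{d_k=n_b\}\,p_{\sigma_{\boldsymbol d}(k,b)}(k,\mathcal V_b\mid\boldsymbol d)\big], \tag{7}
$$

where $n_b$ is the index of the file containing $b$.

With preassigned senders, the subscript of $p$ does not depend on $\boldsymbol d$. Lemma 3 then gives $c_b=g(s_b)$, with both sides zero if $s_b=K$. By Jensen's inequality and (1),

$$
\mathbb E[R(\boldsymbol d)]\ \ge\ \frac1{NF}\sum_bg(s_b)\ \ge\ g\Big(\frac1{NF}\sum_bs_b\Big)\ \ge\ g(t). \tag{8}
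$$

For uniform $\boldsymbol d$, this is the average-load converse. If $\boldsymbol d$ is instead a uniformly random relabeling of $\boldsymbol d^*$, then $g(t)=\rho_t(\boldsymbol d^*)$. A maximum is at least a mean, so the worst-case converse follows too. Together with Section IV, this proves Theorem 2. ∎

**Remark 3 (The error in [1]).** The coefficient $a^{k,i}_{\mathcal V}$ of [1] equals $(K-1)!\,p_i(k,\mathcal V\mid\boldsymbol d)$ under the default rule. Lemma 3 of [1] asserts that it is independent of $i\in\mathcal V$ for each fixed $\boldsymbol d$. Take $\boldsymbol d=(1,1,1,2,2)$, $k=5$, and $\mathcal V=\{1,4\}$.

- For sender 1, exposure occurs exactly when 5 precedes 4 in the shuffle. The coefficient is 12.
- For sender 4, exposure fails exactly when 1 comes first in the shuffle. The coefficient is 18.

The proof in [1, Appendix B] counts only shuffles in which $k$ precedes every member of $\mathcal V\setminus\{i\}$. It misses those in which such a member precedes $k$ but is then removed from the list. Our example moves $B_{14}$ entirely to sender 1, whose coefficient is smaller.

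## Appendix B: Converse Bound without Preassigned Senders

We show that $\mathbb E[R(\boldsymbol d)]\ge g(t)$ in cases (a)–(d), for every symmetric distribution. As in Appendix A, this gives both the average and the worst-case bounds.

Inequality (7) holds for every one-shot scheme. Call a size $s$ *neutral* if $p_i(k,\mathcal V\mid\boldsymbol d)$ is independent of $i\in\mathcal V$ whenever $|\mathcal V|=s$, $k\notin\mathcal V$, and $\boldsymbol d$ has positive probability. If $s_b$ is neutral, the sender in (7) can be replaced by any fixed member of $\mathcal V_b$, so $c_b=g(s_b)$ again. The sizes 1 and $K$ are always neutral. We use the default rule unless stated otherwise.

*Cases (a) and (b).* The pair $(k,\mathcal V)$ is exposed whenever $k$ is first in the shuffle, so $p_i\ge1/(K-1)$. Thus $c_b\ge(K-s_b)/(K-1)$. By (1) and (7), we obtain the cut-set bound $\mathbb E[R(\boldsymbol d)]\ge(K-t)/(K-1)$ of [5]. This equals $g(t)$, because only $j=1$ contributes to (3) when $N=1$ or $s\ge K-1$.

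*Case (c).* By (1), every $s_b$ equals 1. Hence (8) applies.

*Case (d), $K\le3$.* If $|\mathcal V|=K-1$, exposure occurs exactly when $k$ is first in the shuffle. So the size $K-1$ is neutral. All sizes are then neutral, and (8) applies.

*Case (d), $K=4$.* Let $H$ be the event that some file has at least three requesters. We change the default rule in one situation: $H$ fails, and two of the three users other than $i$ share a request. The list then consists of one of those two users, chosen uniformly, followed by the third user. This rule is symmetric.

The size 2 is neutral under this rule, as the following cases show.

- Suppose $H$ fails, and write $\mathcal V=\{i,v\}$. If the users other than $i$ have distinct requests, exposure means that $k$ precedes $v$. If two of them share a request and $k$ is one of these, it means that $k$ is chosen. If $k$ is the third user, it means that $v$ is not chosen. In all three situations, $p_i=1/2$.
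- Suppose $H$ holds and the two members of $\mathcal V$ share a request. Exchanging them preserves $\boldsymbol d$, so their values of $p_i$ agree.
- Suppose $H$ holds and the two members of $\mathcal V$ have different requests. Both users outside $\mathcal V$ then request the popular file. For either sender, exposure means that $k$ is first in the shuffle, so $p_i=1/3$.

Let $\ell$ be the affine function that agrees with $g$ at 1 and 2. It is nonincreasing. For $s_b\in\{1,2,4\}$, neutrality and convexity give $c_b=g(s_b)\ge\ell(s_b)$.

For $s_b=3$, we have $p_i=1/3$ on $H$. Symmetry among the files then gives $c_b\ge\mathbb P(H)/3$. By (3), $2\rho_2(\boldsymbol d)-\rho_1(\boldsymbol d)$ is an average over $i$ of terms equal to $\frac13$, $0$, or $-1$, according as $r_i(\boldsymbol d)$ is 1, 2, or 3. Since $r_i(\boldsymbol d)=1$ implies $H$,

$$
\ell(3)=2g(2)-g(1)\le\mathbb P(H)/3\le c_b.
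$$

Thus $c_b\ge\ell(s_b)$ for every bit. By (1) and (7), $\mathbb E[R(\boldsymbol d)]\ge\ell(t)=g(t)$ for $1\le t\le2$. This completes the proof of Theorem 3.

*Worst case for $K\le N$.* Let $\boldsymbol d$ be a uniformly random relabeling of $\boldsymbol d^*$. Its entries are distinct, so the default list is the whole shuffle and $p_i=1/|\mathcal V|$. Every size is neutral, and (8) applies. This completes the proof of Corollary 1. ∎

## Appendix C: Characterization of the Worst-Case Demand

The maximizer was identified in [1], and we include the argument for completeness. Let $d^*_k=1+((k-1)\bmod N)$ and $m=\min\{N,K\}$. By (3), $\rho_s(\boldsymbol d)$ is the average over $i$ of a nondecreasing function of $r_i(\boldsymbol d)$.

If $\boldsymbol d$ contains fewer than $m$ distinct requests, then $r_i(\boldsymbol d)\le m-1\le r_i(\boldsymbol d^*)$ for all $i$.

Otherwise, $r_i(\boldsymbol d)$ equals $m-1$ for users whose request is unshared, and $m$ for the rest. If $u$ requests are unshared, then $u+2(m-u)\le K$, so $u\ge\max\{0,2m-K\}$. The vector $\boldsymbol d^*$ attains this minimum. It therefore maximizes $\rho_s$ for every integer $s$, and hence $\rho_t$ for every real $t\in[1,K]$. ∎
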